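# A Larger Capture Radius Can Hurt the Defenders in Team Target Defense Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planar target defense game of Das et al., contact removes both an attacker and a defender, so an attacker can obstruct the defender assigned to its teammate. We ask whether a positive capture radius $r$ helps the defenders. We treat $N$ vs $N$ games with a unique critical pair whose defender is strictly closest to the nominal capture point. We also assume a non-tangency condition and, for $N\ge3$, that the Apollonius discs of the other pairs are disjoint. As $r\downarrow0$, the upper and lower values both equal $\Phi+\mu(1-k\kappa(\nu))r+O(r^2)$. Here $\Phi>0$ is the assignment payoff, $\mu$ is an explicit ratio of lengths, $k$ counts the other attackers that can intercept the critical defender's nominal run, and $\kappa(\nu)$ is the length of a limaçon arc determined by the speed ratio $\nu$. In the two vs two game with $k=1$, a small capture radius helps the defenders if $\nu<\nu^*\approx0.406$ and hurts them if $\nu>\nu^*$. It can even turn a defender win into a loss.

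## I. Introduction

Target defense games go back to Isaacs [1]. Their team versions are commonly handled by solving small engagements and then matching defenders to attackers [2]–[4]. With point capture, the one-vs-one (1v1) engagement is governed by the Apollonius circle [5]. With a capture radius, the circle is replaced by a smaller oval [4]. In these decompositions a longer reach can only benefit a defender.

Das et al. [6] observed that the engagements interact when each defender can be used only once. In their two vs two (2v2) game, one attacker collides with the defender assigned to the other. They give sufficient conditions for this to beat defenders that keep to the assignment-based strategies, and they leave the true equilibrium open.

A defender that expects the collision can dodge. A faster agent can avoid finitely many slower point agents while staying close to a prescribed motion, as shown by Chernous'ko [7] and by Abrahamsen et al. [8]. A capture radius therefore has two effects of the same order: it shortens the chase and it lengthens the dodge. Deciding which prevails requires the exact cost of the dodge, which those results do not give.

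We compute that cost and carry it into the team game. Our passing subgame is related to the faster-evader games of Breakwell [9] and Hagedorn and Breakwell [10], where straight runs are joined to arcs at constant separation. Such arcs also lead to an elliptic integral in [11], against a pursuer on a fixed course. We are not aware of an earlier determination of the constant $\kappa$ or of the team values below.

*Statement of contributions:* We obtain (i) the exact delay that one slower agent can impose on a faster one approaching from a distance; (ii) the upper and lower values of the team game up to $O(r^2)$, against arbitrary opposing play, under conditions (A1)–(A4) of Section III; and (iii) under the same conditions, a sharp threshold beyond which a small capture radius harms the defenders.

*Organization of the paper:* Section II sets up the game, and Section III recalls the assignment solution. Section IV solves the passing subgame and then the team game. Section V gives examples, and Section VI concludes.

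## II. Problem Formulation

### A. Notations

We write $|\cdot|$ for the Euclidean norm and $\omega(\theta)=(\cos\theta,\sin\theta)$. For a speed ratio $\nu\in(0,1)$, put
$$\alpha=\frac1{1-\nu^2},\qquad \beta=\nu^2\alpha,\qquad \gamma=\nu\alpha .$$
Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on $\nu$ and the initial state. They never depend on $r$ or on the play.

### B. Problem Statement

Attackers $A_1,\dots,A_N$ and defenders $D_1,\dots,D_N$ have positions $a_i,d_j\in\mathbb R^2$, with $a_i(0)\ne d_j(0)$. Their controls are measurable and satisfy
$$\dot a_i=u_i,\quad |u_i|\le\nu,\qquad \dot d_j=v_j,\quad |v_j|\le1 .$$
An active attacker and an active defender are *in contact* when their distance is at most $r>0$. Both are then removed and stop moving. If several contacts occur at once, a maximal matching of them is removed, chosen by any fixed rule. Given a target $x_T$, the attackers minimize and the defenders maximize
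$$J=\min_i\inf_{t\ge0}|a_i(t)-x_T|.$$
Our defenders will end the game in finite time, and our decisive attacker will stop at its destination. The bounds therefore also apply to the terminal payoff of [6].

A *strategy* has an arbitrarily small positive reaction delay $h$: the team's motion up to time $t+h$ is determined by the play up to time $t$. Let $V_r^-$ be the supremum of the payoffs that defender strategies guarantee against all attacker controls. Let $V_r^+$ be the corresponding infimum for the attackers. Two strategies determine a unique play, so $V_r^-\le V_r^+$.

We will describe nonanticipative *plans*, which react without delay. A plan becomes a strategy when every agent follows its planned path $r^2/2$ time units late. Put $r_\pm=r\pm r^2$. Planned and true positions differ by at most $r^2/2$, which gives two rules.

- **(R1)** There is no contact at planned distance at least $r_+$.
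- **(R2)** Two opponents that both remain active are at planned distance greater than $r_-$.

When we construct a team's plan, its positions always mean planned positions.

*Gap in the Literature:* The decompositions in [2]–[4] do not charge a defender for meeting the wrong attacker, while the defenders in [6] do not avoid such meetings. This leaves two problems.

**Problem 1.** How much time can one attacker cost a defender that must pass it without contact?

**Problem 2.** When both teams play well, does a small capture radius raise or lower the payoff?

## III. Existing Solution

### A. Solution of 1v1 Game

The Apollonius disc
$$\mathcal A_{ij}=\{x:|x-a_i|\le\nu|x-d_j|\}$$
contains $a_i$ and has center $\alpha a_i-\beta d_j$ and radius $\gamma|a_i-d_j|$. Unless called *current*, discs are taken at time $0$. The 1v1 value with point capture is $\phi_{ij}=\operatorname{dist}(x_T,\mathcal A_{ij})$ [5].

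We use *parallel pursuit* [12]. Let $n$ be the unit vector from the defender to the attacker. The defender plays $v=u+\lambda n$, where $\lambda>0$ makes $|v|=1$, and it plays $v=u$ once the two coincide. Until then, $n$ is constant and the distance decreases at rate $\lambda\ge1-\nu$. Since
$$\gamma^2\lambda^2-|\alpha u-\beta v|^2=\alpha(\nu^2-|u|^2)\ge0,$$
the radius of the disc shrinks at least as fast as its center moves. Hence the current discs are nested.

### B. Assignment and Nominal Strategies

The bottleneck assignment maximizes the smallest $\phi_{ij}$ among the assigned pairs. Label the agents so that $D_i$ is assigned to $A_i$ and $(A_1,D_1)$ is the critical pair. Let $x_B$ be the point of $\mathcal A_{11}$ nearest to $x_T$, and let $\mathcal L$ be the segment from $d_1(0)$ to $x_B$. Put $\Phi=\phi_{11}$ and $t_B=|x_B-d_1(0)|$. We assume:

- **(A1)** $\Phi>0$, and $\phi_{ii}>\Phi$ for all $i\ge2$.
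- **(A2)** $|x_B-d_j(0)|>t_B$ for all $j\ge2$.
- **(A3)** The discs $\mathcal A_{22},\dots,\mathcal A_{NN}$ are pairwise disjoint.
- **(A4)** For each $i\ge2$, the segment $\mathcal L$ either misses $\mathcal A_{i1}$ or meets its interior.

These conditions are open, and (A3) is void for $N=2$. Condition (A2) puts $x_B$ in the interior of each $\mathcal A_{1j}$, $j\ge 2$. Thus (A1) and (A2) themselves imply that the assignment is optimal.

**Definition 1 (Blocker).** An attacker $A_i$, $i\ge2$, is a *blocker* if $\mathcal L$ meets $\mathcal A_{i1}$. The number of blockers is $k$.

By (A2) and convexity, all of $\mathcal L$ is closer to $d_1(0)$ than to any other defender. For $N=2$, the condition $k=1$ is therefore exactly the interception condition of [6, Theorem 1].

Let $m=(x_T-x_B)/\Phi$. For a unit vector $n$, define
$$S(n)=|n+\nu m|=|m+\nu n|,\qquad e(n)=\frac{n+\nu m}{S(n)},\qquad f(n)=\frac{m+\nu n}{S(n)} .$$
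Write $a_1(0)-d_1(0)=\ell_0n_0$ with $|n_0|=1$ and $\ell_0>0$, and let $S_0,e_0,f_0$ be the values at $n_0$. The formulas for the center and radius give $x_B-d_1(0)=\alpha\ell_0S_0e_0$ and $x_B-a_1(0)=\gamma\ell_0S_0f_0$. So the nominal paths, which meet at $x_B$ at time $t_B$, are
$$\bar a(t)=a_1(0)+\nu tf_0,\qquad \bar d(t)=d_1(0)+te_0 .$$
Define $\mu=|x_B-a_1(0)|/\ell_0$. Substitution gives
$$\mu=\gamma S_0,\qquad \frac{f_0\cdot m}{\nu}-e_0\cdot m=\frac1\mu. \tag{1}$$
Finally, (A2) provides $g>0$ such that, in every play,
$$|d_j(t)-x_B|\ge t_B-t+g\qquad(j\ge2). \tag{2}$$

## IV. Main Results

### A. Passing One Blocker

Consider one defender, one attacker and a fixed unit vector $e$. Put $y=d-a$. The defender must keep $|y|\ge\rho$, and it wishes to minimize its *lag*
$$\Lambda(t)=\int_0^t(1-e\cdot v)\,ds .$$
Until Theorem 1, take $\rho=1$ and $e=(1,0)$.

Let $\psi_0=\arccos\nu$. For $\psi\in[\psi_0,\pi)$, consider the limaçon
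$$p(\psi)=R(\psi)\omega(\psi),\qquad R(\psi)=2\alpha(\nu-\cos\psi).$$
It enters through the identity
$$|e+s\omega(\psi)|^2-(1+\nu s)^2=(1-\nu^2)\,s\,(s-R(\psi)). \tag{3}$$
In particular, $|e+p|=1+\nu|p|$ along the curve. Differentiation gives $p'(\psi)=|p'(\psi)|\,\omega(\theta(\psi))$, where
$$\theta(\psi)=\psi+\arctan\frac{\nu-\cos\psi}{\sin\psi},\qquad \theta'(\psi)=1+\frac{1-\nu\cos\psi}{1+\nu^2-2\nu\cos\psi}>1 .$$
We have $\theta(\psi_0)=\psi_0$ and $\theta(\psi)<3\pi/2$. Put $\theta_1=\theta(\pi/2)=\pi/2+\arctan\nu$. The length of the arc in the first quadrant is
$$\boxed{\;\kappa(\nu)=\frac{2}{1-\nu^2}\int_{\arccos\nu}^{\pi/2}\sqrt{1+\nu^2-2\nu\cos\psi}\;d\psi .\;} \tag{4}$$

**Lemma 1.** *For $\psi\in[\psi_0,\pi/2]$ and $|u|\le\nu$, there is $v$ with $|v|\le1$, depending measurably on $u$, such that*
$$\omega(\theta(\psi))\cdot(v-u)\ge0,\qquad 1-e\cdot v\le p(\psi)\cdot(v-u).$$

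*Proof.* Write $p=p(\psi)$, $\theta=\theta(\psi)$ and $w=\omega(\theta)$. We first show that
$$|e+q|\ge1+\nu|q|\qquad\text{for } q=p+\lambda w,\ \lambda\ge0. \tag{5}$$
For $\psi=\psi_0$, this is immediate from (3). Otherwise $q=s\omega(\xi)$ with $\xi\in[\psi,\theta)$, and $s\sin(\theta-\xi)=G(\psi)$, where $G(\xi)=R(\xi)\sin(\theta-\xi)$.

We have $G'(\xi)=|p'(\xi)|\sin(\theta-\theta(\xi))$. The difference $\theta(\xi)-\theta$ increases from $0$ and stays below $2\pi$. So on $[\psi,\theta]$, the function $G$ first decreases and then possibly increases. Since $G(\theta)=0\le G(\psi)$, we get $G(\xi)\le G(\psi)$. Thus $s\ge R(\xi)$, and (3) gives (5).

By (5) and $\nu<1$, all $b_1,b_2\ge0$ satisfy
$$b_1(1+p\cdot u)+b_2\,w\cdot u\le b_1+\nu|b_1p+b_2w|\le|b_1(e+p)+b_2w| .$$
Hence no line strictly separates the compact convex set $\{((e+p)\cdot v,\ w\cdot v):|v|\le1\}$ from the quadrant $[1+p\cdot u,\infty)\times[w\cdot u,\infty)$. The two sets therefore meet. The solution $v$ of least norm is a Borel function of $u$. ∎

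We now build a potential on $\Omega=\{y:|y|\ge1,\ -\pi/2<\arg y<3\pi/2\}$. Put
$$\vartheta(y)=\arg y-\arccos(1/|y|),$$
so that $\omega(\vartheta(y))\cdot y=1$. Let $\psi(y)\in[\psi_0,\pi/2]$ be the angle for which $\theta(\psi(y))$ is the point of $[\psi_0,\theta_1]$ nearest to $\vartheta(y)$. Define
$$W(y)=\int_{\psi_0}^{\psi(y)}|p'(\xi)|\bigl(1-\omega(\theta(\xi))\cdot y\bigr)d\xi=\int_{\psi_0}^{\psi(y)}|p'(\xi)|\,d\xi-p(\psi(y))\cdot y. \tag{6}$$

**Lemma 2.** *The function $W$ is continuous and has the following properties.*

*(a) $W\ge0$, with equality where $\vartheta\le\psi_0$. For $|y|>1$, $\nabla W(y)=-p(\psi(y))$.*

*(b) $W(y)\le\kappa$ if $y_2\ge0$ and either $\vartheta(y)\ge\theta_1$ or $|y|=1$.*

*(c) $W\ge\kappa$ on the negative horizontal axis.*

*Proof.* (a) Suppose $\vartheta(y)>\psi_0$. In the first integral of (6), the angle $\arg y-\theta(\xi)$ lies in $[\arccos(1/|y|),3\pi/2]$, so the integrand is nonnegative. If $\vartheta(y)\le\psi_0$, the integral is empty.

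For $|y|>1$, the function $\psi(y)$ is locally Lipschitz. If $\vartheta(y)\in[\psi_0,\theta_1]$, the integrand vanishes at the upper limit. Otherwise that limit is locally constant. In both cases the limit contributes nothing to the derivative.

(b) If $\vartheta\ge\theta_1$, then $W=\kappa-2\gamma y_2$. If $|y|=1$ and $\psi_0\le\vartheta\le\theta_1$, then $p\cdot y=R(\psi)\cos(\theta(\psi)-\psi)\ge0$, where $\psi=\psi(y)$. In the remaining case $W=0$.

(c) Here $\arg y=\pi$, so $\omega(\theta)\cdot y\ge1$ for $\theta\in[\vartheta(y),\pi]$. Extending the first integral in (6) up to $\pi/2$ therefore cannot increase it. The extended integral equals $\kappa-2\gamma y_2=\kappa$. ∎

The next theorem answers Problem 1. Put $L_0=\sqrt{1+\nu^2}/\nu$.

**Theorem 1 (Exact Cost of Passing).** *Let $\rho,\epsilon>0$.*

*(i) Suppose $|y(0)|\ge L_0\rho$. For every finite horizon $\tau$, the defender has a plan that keeps $|y|\ge\rho$ on $[0,\tau]$ and gives $\Lambda(\tau)\le(\kappa+\epsilon)\rho$.*

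*(ii) Suppose $y(0)=-\lambda e$ with $\lambda>\rho$. The attacker has a plan under which $\Lambda(t)\ge(\kappa-\epsilon)\rho$ whenever $|y|>\rho$ on $[0,t]$ and $e\cdot y(t)\ge\rho/\nu$.*

*Proof.* Scale to $\rho=1$, and put $Z(y)=W(y_1,|y_2|)$.

(i) The defender plays $v=e$ until the first time that $Z\le\kappa$. Before that time, Lemma 2(b) gives $|y|>1$ and $\vartheta(y_1,|y_2|)<\theta_1$. At time $0$, the bound $|y|\ge L_0$ gives $\vartheta(y_1,|y_2|)\le\theta_1$. Thus, if the switching time occurs, we may reflect the plane once so that at that time
$$y_2\ge0,\qquad\vartheta(y)\le\theta_1,\qquad W(y)\le\kappa,\qquad\Lambda=0 .$$

If $\vartheta(y)\le\psi_0$, then $\omega(\xi)\cdot y\ge1$ for $\xi=\max(\vartheta(y),0)$. Since $\cos\xi\ge\nu$, the control $v=e$ preserves this inequality forever, with no lag.

Otherwise the defender proceeds in steps of length $\Delta$. In a step starting at $y^\circ$, it applies Lemma 1 with $\psi=\psi(y^\circ)$. The first inequality of that lemma keeps $y$ in the half-plane
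$$P=\{y:\omega(\vartheta(y^\circ))\cdot y\ge1\}\subset\Omega .$$
On $P$ we have $\vartheta\le\vartheta(y^\circ)$, so the procedure can be repeated. If $\vartheta$ falls to $\psi_0$, the defender plays $v=e$ from then on, which is safe as above.

On each such half-plane, $\arg y$ is 1-Lipschitz and $\arccos(1/|y|)$ is uniformly continuous. Hence $p(\psi(y))$ has a modulus of continuity $\varpi$ that does not depend on the half-plane. After time $s\le\Delta$ within a step, Lemma 1 shows that $\Lambda$ has grown by at most $p(\psi(y^\circ))\cdot(y-y^\circ)$. Integrating $\nabla W$ along the segment from $y^\circ$ to $y$ gives
$$W(y)-W(y^\circ)\le-p(\psi(y^\circ))\cdot(y-y^\circ)+2s\,\varpi(2\Delta).$$
Summing over the steps and using $W\ge0$ yields $\Lambda(\tau)\le\kappa+2\tau\varpi(2\Delta)$. Take $\Delta$ small.

(ii) We may assume $\epsilon<\kappa$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, compactly supported in $(0,\kappa)$, and equal to $1$ on $[\epsilon/2,\kappa-\epsilon/2]$. The attacker plays
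$$u=\nu\,\chi(Z(y))\;\omega\bigl(\operatorname{sgn}(y_2)\,\psi(y_1,|y_2|)\bigr).$$
By Lemma 2(a),(c), this feedback vanishes near the horizontal axis. It is therefore locally Lipschitz on $|y|>1$ and defines a plan there. If $|y|$ reaches $1$, the attacker stops.

Initially $Z\ge\kappa$. If $y_1\ge1/\nu$, then $\omega(\psi_0)\cdot(y_1,|y_2|)\ge1$, so $\vartheta(y_1,|y_2|)\le\psi_0$ and $Z=0$. Hence there is a time interval on which $Z$ goes from $\kappa-\epsilon/2$ to $\epsilon/2$ while staying between these levels. On that interval $y_2$ has constant sign, say positive, and $u=\nu p/|p|$ with $p=p(\psi(y))$. By (3),
$$\dot\Lambda+\dot Z=1+\nu|p|-(e+p)\cdot v\ge0 .$$
So the lag grows by at least $\kappa-\epsilon$. ∎

### B. Defense with Spare Margin

If $A_1$ strays far from its nominal path, the defenders gain a margin. They then need a plan that works in crowded positions, though it need not be sharp. The next lemma adapts the layered evasion idea of [7], [8].

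**Lemma 3.** *For all $N$ and $\tau,\epsilon,\delta>0$, there is $\delta'>0$ such that the following holds for $0<\rho\le\delta'$. A defender observes, as time passes, a 1-Lipschitz reference path starting at its position. At most $N$ attackers start at distance at least $\delta$ from it, except possibly one that starts at distance at least $\rho$. Then on $[0,\tau]$ the defender can stay within $\epsilon$ of the reference, at distance at least $\rho$ from the exceptional attacker, and at distance at least $\delta'$ from the others.*

*Proof.* First take one attacker, at initial distance at least $\rho$. Use steps of length $\Delta=\epsilon/8$. At the start of a step, let $e$ point toward the current reference point, or anywhere if the defender is at that point. Move with velocity $e$.

If $|y|$ becomes $\rho$, rotate $y$ along the circle at speed $1-\nu$ until $y=\rho e$ or the step ends. This is admissible and takes at most $\pi\rho/(1-\nu)$. Then use velocity $e$ for the rest of the step, during which $e\cdot y$ increases. Thus $|y|\ge\rho$ throughout.

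Put $b=2\pi\rho/(1-\nu)$. The tracking errors $z_l$ at the starts of the steps satisfy
$$z_{l+1}\le|z_l-\Delta|+\Delta+b\le\max(z_l,2\Delta)+b .$$
So the error on $[0,\tau]$ is at most $4\Delta+b\tau/\Delta$. This is at most $\epsilon$ when $\rho\le\hat\rho(\epsilon):=(1-\nu)\epsilon^2/(32\pi\tau)$.

For several attackers, order them with the exceptional one last, and put
$$\epsilon_1=\epsilon/2,\qquad\rho_i=\min(\delta,\hat\rho(\epsilon_i)),\qquad\epsilon_{i+1}=\tfrac12\min(\epsilon_i,\rho_i/2).$$
Let path $0$ be the reference. Path $i$ tracks path $i-1$ within $\epsilon_i$ and avoids attacker $i$ by $\rho_i$, or by $\rho$ if that attacker is exceptional. The defender follows the last path. Since $\sum_l\epsilon_l\le\epsilon$ and $\sum_{l>i}\epsilon_l\le\rho_i/2$, we may take $\delta'=\min_{i\le N}\rho_i/2$. ∎

**Lemma 4.** *For all $N$ and $\bar\ell,\delta,\epsilon>0$, the following holds for sufficiently small $r$. Suppose the active agents form at most $N$ attacker–defender pairs, each with separation at most $\bar\ell$. Suppose each defender is at distance at least $r_+$ from all attackers of other pairs, and at distance at least $\delta$ from all but at most one of them. Then the defenders can remove all attackers in finite time while keeping them within $\epsilon$ of the union of the pairs' present discs.*

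*Proof.* We use induction on $N$, the case $N=0$ being empty. Fix a small $\epsilon'\le1$. Take $\delta'$ from Lemma 3, with accuracy $\epsilon'$ and horizon $(\bar\ell+1)/(1-\nu)$, and require $r_+\le\min(\delta',\epsilon')$.

Each defender tracks the parallel pursuit path against its own attacker. It avoids the other attackers by Lemma 3, with $\rho=r_+$. Suppose no removal has occurred when some reference first reaches its attacker, say $A_j$. Then $D_j$ alone switches to parallel pursuit from its own position. It stays within $\epsilon'$ of $A_j$, and by (R2) a removal occurs within a further time $\epsilon'/(1-\nu)$.

Up to the first removal, every defender is within $\epsilon'$ of its reference. By nestedness, each current disc lies within $(\beta+\gamma)\epsilon'$ of the corresponding original disc.

By (R1), only $D_j$ can touch an attacker of another pair. If it is removed together with $A_l$, $l\ne j$, then $A_j$ and $D_l$ both survive, and $|a_j-a_l|\le2\epsilon'$. In that case we pair $A_j$ with $D_l$.

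In every case, the remaining discs lie within $C\epsilon'$ of the original union, where $C$ depends only on $\nu$. The separations are at most $\bar\ell+3$, and the distance hypothesis holds with $\delta'$ in place of $\delta$. Choose $\epsilon'$ with $C\epsilon'\le\epsilon/2$, and apply the induction hypothesis with accuracy $\epsilon/2$. ∎

### C. The Team Game

We can now answer Problem 2.

**Theorem 2 (Values for a Small Capture Radius).** *Assume (A1)–(A4), and let $k$ be the number of blockers. There are $C,r_0>0$ such that, for $0<r\le r_0$,*
$$\Phi+\mu(1-k\kappa)r-Cr^2\;\le\;V_r^-\;\le\;V_r^+\;\le\;\max\{0,\ \Phi+\mu(1-k\kappa)r+Cr^2\}. \tag{7}$$
*The same $C$ and $r_0$ work if the target is moved to any point of the segment $(x_B,x_T]$, with $\Phi$ replaced by its new value.*

*Proof.* We construct a plan for each team.

**Step 1: The attackers' plan.** Let $C_1$ be a large constant, and take $r\le1/C_1$. Put
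$$\sigma=\min\{\Phi,\ \mu(k\kappa-1)r-C_1r^2\},\qquad X=x_B+\sigma m .$$
Then $\sigma=O(r)$, with a constant independent of $C_1$. Attacker $A_1$ runs straight to $X$ at full speed and stops there. This motion is open loop and needs no reaction delay. Its arrival time is
$$t_X=t_B+\sigma f_0\cdot m/\nu+O(r^2).$$

By (A4), we can choose distinct times $t_i\in(0,t_B)$, one for each blocker, with $|\bar d(t_i)-a_i(0)|<\nu t_i$. Let $e_\perp$ be a unit normal to $e_0$, and put $M=4/(1-\nu)$. Fix $\eta>0$ so small that:

- the windows $I_i=[t_i-3\eta,\ t_i+M\eta]$ are disjoint and lie in $(0,t_B)$;
- $(2M+4)\eta\le g/2$;
- each blocker $A_i$ can reach $\bar d(t_i)-\nu\eta e_\perp$ by time $t_i-3\eta$.

Blocker $A_i$ moves at constant velocity so as to arrive at that point at that time. It then uses velocity $\nu e_\perp$ until $e_\perp\cdot(d_1-a_i)=0$. If $D_1$ is then more than $r_-$ behind it, it switches to Theorem 1(ii) with $e=e_0$, $\rho=r_-$ and $\epsilon=r$. Otherwise it stops. The remaining attackers stand still.

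Until the end of $I_i$, we have $|a_i(t)-x_B|\le t_B-t+(2M+4)\eta$. By (2), no defender other than $D_1$ can touch $A_i$ during that time. Likewise, no defender other than $D_1$ can touch $A_1$ by time $t_X$.

**Step 2: The upper bound.** Suppose $A_1$ is removed at a time $t_c\le t_X$. It must be removed by $D_1$, which is therefore active until $t_c$. Let $\Lambda$ be the lag of $D_1$ in direction $e_0$. We have $|X-d_1(t_c)|\le r+\nu(t_X-t_c)$, so (1) gives
$$\begin{aligned}\Lambda(t_c)+(1-\nu)(t_X-t_c)&\le t_X-t_B-\sigma\,e_0\cdot m+r\\&=r+\sigma/\mu+O(r^2)\\&\le k\kappa r-(C_1/\mu)r^2+O(r^2).\end{aligned} \tag{8}$$
Both terms on the left are nonnegative. Hence $t_c=t_B+O(r)$, and all windows end before $t_c$. Moreover,
$$|d_1(t)-\bar d(t)|^2\le2t\Lambda(t)=O(r)\qquad(t\le t_c).$$

Fix a blocker and put $y=d_1-a_i$. At time $t_i-3\eta$, we have $e_\perp\cdot y=\nu\eta+O(\sqrt r)$. If the sideways motion continued until $t_i-\eta$, this quantity would become $-\nu\eta+O(\sqrt r)$. So it vanishes in between, at a time when $e_0\cdot y\le-\eta/2$, and the blocker switches.

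At the end of $I_i$,
$$e_0\cdot y\ge M\eta-\nu(M+3)\eta-O(\sqrt r)\ge\eta/2 .$$
Both agents remain active throughout the window, so $|y|>r_-$ by (R2). Theorem 1(ii) shows that $\Lambda$ grows by at least $(\kappa-r)r_-$ during $I_i$.

Summing over the windows gives $\Lambda(t_c)\ge k\kappa r-O(r^2)$. The implicit constants do not depend on $C_1$, so this contradicts (8) when $C_1$ is large. Thus $A_1$ reaches $X$, and $J\le\Phi-\sigma$. This proves the upper bound.

**Step 3: The non-critical defenders.** Fix $\epsilon>0$ such that:

- $4\epsilon\le g$, and $\phi_{ii}\ge\Phi+4\epsilon$ for $i\ge2$;
- the discs in (A3) are at least $4\epsilon$ apart;
- $|\bar d(t)-a_i(0)|\ge\nu t+4\epsilon$ on $[0,t_B]$ for every non-blocker $A_i$, $i\ge2$.

The last requirement can be met by compactness.

Each $D_j$, $j\ge2$, tracks its parallel pursuit path within $(1-\nu)\epsilon$. By Lemma 3, it can do so while avoiding the other attackers by a fixed distance $\delta'$. When its reference reaches $A_j$, it switches to parallel pursuit.

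As long as only assigned pairs are removed, the current disc of $(A_j,D_j)$ stays within $\epsilon$ of $\mathcal A_{jj}$. The non-critical attackers therefore stay at least $2\epsilon$ apart. They also stay at least $\Phi+3\epsilon$ from $x_T$, and hence at least $3\epsilon$ from $x_B$.

A defender that has switched is within $\epsilon$ of its own attacker. So every $D_j$, $j\ge2$, stays at least $\min(\delta',\epsilon)$ from the other non-critical attackers. Contacts involving $A_1$ or $D_1$ are dealt with below.

**Step 4: The critical defender.** Defender $D_1$ pursues with the point $\tilde d=d_1+r_-e_0$. Write $a_1-\tilde d=\ell n$ with $\ell=|a_1-\tilde d|$, and put
$$F=m\cdot(x_T-\alpha a_1+\beta\tilde d)-\gamma\ell .$$
This is the minimum of $m\cdot(x_T-x)$ over the Apollonius disc of $(a_1,\tilde d)$. Every point of that disc, including $a_1$, is therefore at distance at least $F$ from the target. Differentiation and (1) give
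$$F(0)=\Phi+\mu r+O(r^2),\qquad\dot F=\alpha S(n)\bigl(\nu\,e(n)\cdot v_1-f(n)\cdot u_1\bigr). \tag{9}$$

Choose new constants $0<\zeta\le\eta<t_B$, with $\eta$ small compared with $(1-\nu)\epsilon$. *Phase I* ends when $t=t_B-\eta$, or earlier if the deviation $|a_1-\bar a|+|\tilde d-\bar d|$ reaches $\zeta$. Since $\bar a-\bar d=\ell_0(1-t/t_B)n_0$, we can take $\zeta$ so small that, throughout Phase I,
$$\ell\ge\frac{\ell_0\eta}{2t_B},\qquad|e(n)-e_0|\le\frac{1-\nu}2. \tag{10}$$
By (2), $A_1$ stays at least $3\epsilon$ from every $D_j$, $j\ge2$, in this phase.

In Phase I, $D_1$ plays $v_1=e(n)$ except during *passes*. A pass starts when its distance to an active $A_i$, $i\ge2$, falls to $L_0r_+$. It lasts for time $Kr_+$, unless Phase I ends first, where $K$ is fixed with
$$(1-\nu)K/2>2L_0+N(\kappa+1).$$
During the pass, $D_1$ uses Theorem 1(i) with $\rho=r_+$, tolerance $r$, and $e$ frozen at the starting value of $e(n)$. If $A_i$ is removed meanwhile, it is treated as stationary.

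At the start of a pass, $|\bar d(t)-a_i(0)|\le\nu t+\zeta+O(r)$, so $A_i$ is a blocker. During the pass, $D_1$ is within $O(r)$ of $A_i$ and hence far from the other non-critical attackers. Thus passes do not overlap, and $D_1$ keeps distance at least $r_+$ from all active non-critical attackers.

No blocker is passed twice. Otherwise, let the first repeated pass start at time $t$, and let the earlier pass of the same blocker $A_i$ start at time $s$. Fewer than $N$ passes occur in $[s,t)$, and $t-s\ge Kr_+$. By (10) and Theorem 1(i),
$$e_0\cdot(d_1-a_i)(t)\ge-L_0r_++\tfrac{1-\nu}2(t-s)-N(\kappa+1)r_+>L_0r_+ .$$
This contradicts the start of a pass at time $t$. So there are at most $k$ passes.

**Step 5: The payoff during Phase I.** Let $E(t)$ be the integral of $|u_1-\nu f(n)|^2$ over the part of $[0,t]$ outside passes. Outside passes, (9) gives
$$\dot F=\alpha S(n)\bigl(\nu-f(n)\cdot u_1\bigr)\ge c\,|u_1-\nu f(n)|^2,\qquad c=\frac{\alpha(1-\nu)}{2\nu}.$$

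The nominal pair $(\bar a,\bar d)$ solves $\dot a=\nu f(n)$, $\dot d=e(n)$ exactly. The pair $(a_1,\tilde d)$ starts within $r$ of it. By Cauchy–Schwarz, it solves the same system up to an error of $L^1$ norm $O(r+\sqrt{E(t)})$. Since the separations are bounded below, Gronwall's inequality gives
$$|a_1-\bar a|+|\tilde d-\bar d|+|n-n_0|\le C\bigl(r+\sqrt{E(t)}\bigr). \tag{11}$$

During a pass starting at time $s$, the vector $n$ changes by $O(r)$. Hence
$$\dot F\ge-\gamma S(n(s))\bigl(1-e(n(s))\cdot v_1\bigr)-O(r).$$
By Theorem 1(i), (1) and (11), the pass lowers $F$ by at most $\mu\kappa r+Cr(r+\sqrt{E(s)})$. The same bound holds for any initial part of the pass.

Add these estimates, and absorb the term of order $r\sqrt E$ into $cE/2+O(r^2)$. Throughout Phase I, we obtain
$$F(t)\ge\Phi+\mu(1-k\kappa)r+\tfrac c2E(t)-Cr^2. \tag{12}$$

**Step 6: Ending the game.** Suppose first that Phase I ends because the deviation reaches $\zeta$. By (11), $E$ is then bounded below independently of $r$. By (12), $F\ge\Phi+3\epsilon_1$ for a fixed $\epsilon_1\in(0,\epsilon]$ and all small $r$.

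All current discs of active pairs are then at least $\Phi+2\epsilon_1$ from the target. Their separations are bounded independently of $r$. At most one non-critical attacker is closer than $\epsilon$ to $D_1$. Steps 3 and 4 therefore give the hypotheses of Lemma 4, with $\delta=\min(\delta',\epsilon)$. All defenders switch to that lemma and end the game while keeping the remaining attackers at least $\Phi+\epsilon_1$ from the target.

Suppose instead that Phase I ends at $t_B-\eta$. Then $D_1$ moves $\tilde d$ by parallel pursuit, so $F$ does not decrease. At the switch, $\ell\le3\eta$. By (R2), $A_1$ or $D_1$ is removed within time $3\eta/(1-\nu)$.

By the choice of $\eta$, both stay within $\epsilon$ of $x_B$ until then, and $t\le t_B+\epsilon$. By Step 3 and (2), all other agents are at least $3\epsilon$ from $x_B$ during this time. So $A_1$ and $D_1$ are removed together, and the other pairs finish as in Step 3.

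In both cases, (12) gives the lower bound in (7).

Finally, move the target toward $x_B$ along the segment. This leaves $x_B$, $m$, $\mu$, $k$, $g$ and $F-\Phi$ unchanged. By the triangle inequality, it does not decrease $\phi_{ii}-\Phi$. The constants above depend on the target only through these quantities, so they remain valid. ∎

**Remark 1.** The case $N=1$ gives the 1v1 payoff $\Phi+\mu r+O(r^2)$. Under (A1)–(A4), the decomposition therefore overestimates the defenders' guarantee by $k\mu\kappa r+O(r^2)$. The defenders lose this amount by avoiding the interceptions, even when none takes place.

**Corollary 1 (Critical Speed Ratio).** *Assume (A1)–(A4). For all sufficiently small $r$ and all $r'\in(0,r/2]$,*
$$V_r^+<V_{r'}^-\quad\text{if }k\kappa(\nu)>1,\qquad V_r^->V_{r'}^+\quad\text{if }k\kappa(\nu)<1 .$$
*The equation $\kappa(\nu^*)=1$ has a unique solution. For $N=2$, the first case holds exactly when $A_2$ is a blocker and $\nu>\nu^*$.*

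*Proof.* The inequalities follow from (7). In (4), the prefactor and the interval of integration grow with $\nu$. So does the integrand, because $\cos\psi\le\nu$ on the interval. Thus $\kappa$ is continuous and strictly increasing. It tends to $0$ as $\nu\to0$ and to $\infty$ as $\nu\to1$. ∎

**Corollary 2 (Reversal of the Winner).** *Assume (A1)–(A4) and $k\kappa>1$. For every sufficiently small $r$, there is a target position on $(x_B,x_T]$ that the attackers can reach when the capture radius is $r$, but that the defenders can protect for every radius in $(0,r/4]$.*

*Proof.* Place the target at distance $s=\mu(k\kappa-1)r/2$ from $x_B$. By the uniformity in Theorem 2, $V_r^+\le\max\{0,-s+Cr^2\}=0$. For $r'\le r/4$, we have $V_{r'}^-\ge s/2-Cr^2>0$. ∎

## V. Examples

The decimals below are rounded evaluations of the formulas above. Quadrature in (4) gives $\nu^*\approx0.406$ and $\kappa(2/3)\approx2.576$.

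### A. Example 1: Two vs Two

Take the data of [6, Section V], with $\nu=2/3$, $x_T=0$, and
$$d_1=(-1.5,0.7),\quad d_2=(-1.7,0.3),\quad a_1=(-0.9,0.7),\quad a_2=(-1.2,0.4).$$
Then $\Phi\approx0.0963$, $\phi_{22}\approx0.321$ and $x_B\approx(-0.0496,0.0826)$. The distances from $x_B$ to $D_1$ and $D_2$ are about $1.576$ and $1.665$. The point of $\mathcal L$ with abscissa $-1$ lies in the interior of $\mathcal A_{21}$. So (A1)–(A4) hold, with $k=1$ and $\mu\approx1.752$.

The decomposition predicts the payoff $0.0963+1.75\,r+O(r^2)$. Theorem 2 gives
$$V_r^\pm\approx0.0963-2.76\,r+O(r^2).$$
The attackers win this position against the nominal defenders of [6]. Against defenders that dodge, they lose for all small $r>0$, but the capture radius works in their favor.

### B. Example 2: Many Blockers

Fix any $\nu$ and any pair $(A_1,D_1)$ with $0<\Phi<|d_1-x_T|$. For $i=2,\dots,N$, put
$$a_i=d_1+\lambda^ie_0,\qquad d_i=d_1+\lambda^ie_\perp .$$
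The discs $\mathcal A_{ii}$ are scaled copies of one another about $d_1$, and none contains $d_1$. For small $\lambda>0$, they are therefore disjoint and satisfy (A1). Condition (A2) follows from Pythagoras' theorem. Each $a_i$ lies on $\mathcal L$, so (A4) holds and $k=N-1$.

Hence, at every speed ratio, a small capture radius hurts the defenders on a nonempty open set of states once $N>1+1/\kappa(\nu)$. Since $\kappa(\nu)\sim2\nu$ as $\nu\to0$, about $1/(2\nu)$ slow blockers suffice.

## VI. Conclusion

Under (A1)–(A4), a small capture radius $r$ gives the critical defender a head start of $r$, and each blocker takes back $\kappa(\nu)r$. This determines the upper and lower values up to $O(r^2)$ and shows that a longer reach can lose a game that a shorter reach wins. We have not treated large radii, the sign of the effect when $k\kappa=1$, or states that violate (A1)–(A4). A natural next problem is to find the delay caused by several blockers that are close enough to form a wall.

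## References

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] M. Chen, Z. Zhou, and C. J. Tomlin, "Multiplayer reach-avoid games via pairwise outcomes," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[3] E. Garcia, D. W. Casbeer, A. Von Moll, and M. Pachter, "Multiple pursuer multiple evader differential games," *IEEE Trans. Automatic Control*, vol. 66, pp. 2345–2350, 2021.

[4] R. Yan, X. Duan, Z. Shi, Y. Zhong, and F. Bullo, "Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games," arXiv:1909.11881.

[5] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," *Automatica*, vol. 163, Art. no. 111587, 2024.

[6] G. Das, V. Rostobaya, J. Berneburg, Z. I. Bell, M. Dorothy, and D. Shishika, "Heterogeneous roles against assignment based policies in two vs two target defense game," arXiv:2409.09302, 2024.

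[7] F. L. Chernous'ko, "A problem of evasion from many pursuers," *J. Applied Mathematics and Mechanics*, vol. 40, 1976.

[8] M. Abrahamsen, J. Holm, E. Rotenberg, and C. Wulff-Nilsen, "Escaping an infinitude of lions," arXiv:2012.11181, 2020.

[9] J. V. Breakwell, "Pursuit of a faster evader," in *The Theory and Application of Differential Games*. Reidel, 1975.

[10] P. Hagedorn and J. V. Breakwell, "A differential game with two pursuers and one evader," *J. Optimization Theory and Applications*, vol. 18, 1976.

[11] D. Maity, A. Von Moll, D. Shishika, and M. Dorothy, "Optimal evasion from a sensing-limited pursuer," arXiv:2401.12848, 2024.

[12] L. A. Petrosjan, *Differential Games of Pursuit*. World Scientific, 1993.
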